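\documentclass[12pt,draftclsnofoot,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\smallskip\noindent{\bfseries\slshape #1}}

\begin{document}
\title{A Generic Bound on the Bethe Error:\\ Integrality Gap and Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bethe approximation lets CSMA links compute their access intensities in one round of messages, but its accuracy is understood mainly for special graphs and special interactions. We bound its free energy error for every finite graphical model, in terms of the model's linear programming relaxation. Suppose that the relaxation has $N$ coordinates and that its largest integrality gap over costs in $[-1,1]$ is $\eps N$. For log-weights bounded by $R\ge1$, with $R\eps\le1/2$, the Bethe log-partition function exceeds the true one by at most $O(N\log^{-1/128}(1/(R\eps)))$, with an absolute constant. No assumption is made on cycles or on the sign of the interactions. As a result, the approximation is asymptotically a lower bound for all bounded weights if and only if $\eps\to0$. We bound the opposite error by the number of redundant consistency equations. For CSMA networks of bounded degree, we deduce that the average service rate error of the one-round algorithm vanishes, uniformly over targets bounded away from the boundary of its domain, if and only if the normalized gap and redundancy both vanish.
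\end{abstract}

\section{Introduction}

\subsection{Motivation}

CSMA achieves every service rate vector in the interior of the capacity region once its intensities are set correctly \cite{JW}. Finding these intensities by simulation can be very slow. Yun, Shin and Yi \cite{YSY} replaced the entropy of the schedule by its Bethe approximation \cite{YFW}. This gave a one-round algorithm {\bf BAS} for stability and a gradient algorithm {\bf BUM} for utility maximization. Their guarantees contain the error of the approximation as an unknown term, and they point out that no bound on it is available for general graphs.

The same difficulty arises for other graphical models. The approximation is exact on trees, and it is accurate when large girth is combined with correlation decay \cite{CCGSS}. It is a lower bound on the partition function for permanents \cite{Sch,Gur}, for log-supermodular models \cite{Ruo}, and for bipartite models with real stable factors \cite{SV}. Each of these results uses a particular structure. They do not say what causes the error in a general model.

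\subsection{Goal and Background}

The Bethe method makes two approximations. It replaces the polytope of achievable marginals by a larger, locally defined polytope, and it replaces the entropy by a sum of local terms. The first is the standard linear programming (LP) relaxation of the maximum-weight problem, and its error is the integrality gap. The second concerns the \emph{number} of configurations, which the maximum-weight problem does not appear to see.

Our goal is to show that the LP nevertheless governs both errors. We use two properties.
\begin{itemize}
\item[($\dagger$)] The Bethe entropy has a diagonal Hessian in coordinates that are indicators of local events. Its trace against a true covariance matrix is therefore determined by the marginals.
\item[($\ddagger$)] This trace equals the number of local degrees of freedom minus the number of consistency equations.
\end{itemize}
For CSMA, ($\dagger$) rests on the observation of \cite{YSY} that the service rates determine all the local marginals in the Bethe free energy.

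\subsection{Contribution}

First, we prove that the Bethe approximation cannot substantially overestimate unless the LP has a substantial integrality gap (Theorem~\ref{thm:over}). If every locally consistent vector is close to the marginals of \emph{some} distribution, then it is close to the marginals of a distribution whose entropy is almost the Bethe entropy or more. Errors are measured per LP coordinate, and the constants do not depend on the model. This is our main result.

Second, we bound the amount by which the Bethe entropy can fall below the true entropy in terms of the \emph{redundancy}, which counts dependent consistency equations. When the gap is small, a converse holds as well (Theorem~\ref{thm:under}). The two theorems give a two-sided bound on the free energy error.

Third, we return to CSMA with bounded degree in Section~\ref{sec:csma}. We characterize the network sequences on which the average error of {\bf BAS} vanishes throughout the interior of its domain, and we bound the error in the objective of {\bf BUM}. We also extend the first theorem to the clique-based Kikuchi approximation of \cite{VH,SBGJ}.

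The closest earlier work is the entropy bound for perfect matchings in \cite{OAI}, from which we take the idea of comparing a covariance trace with the dimension of a face. That argument adapts to models whose LP is exactly integral, and we do not claim the case of zero gap as our contribution. Faces and their dimensions, however, can change completely under a small perturbation of a polytope. Our technical contribution is a comparison principle, Lemma~\ref{lem:compare}, that uses only the distance between the two polytopes.

\section{Model and Problem Description}

\subsection{Model}

\head{Graphical model.}
Each variable $i$ has a finite state set $\Sigma_i$. Each factor $a$ has a nonempty scope $\partial a$ and a set $\Sigma_a\subseteq\prod_{i\in\partial a}\Sigma_i$ of allowed states. Variable $i$ lies in $d_i\ge1$ scopes. A \emph{configuration} is an assignment allowed by all factors, and we assume that one exists.

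We use vectors $y$ with a block $y_a\in\mathbb R^{\Sigma_a}$ for each factor, a block $y_i\in\mathbb R^{\Sigma_i}$ for each variable, and a block $y_{ai}\in\mathbb R^{\Sigma_i}$ for each pair with $i\in\partial a$. Coordinates are indexed by $j=1,\dots,N$. The \emph{local polytope} $L$ consists of the nonnegative vectors that satisfy these equations: every block sums to one, and $y_{ai}=y_i$ is the marginal of $y_a$ on $i$.

We identify a configuration with its indicator vector in $L\cap\{0,1\}^N$. The convex hull of the configurations is $M\subseteq L$. For $x\in M$, let $S(x)$ be the largest entropy $\Ent(X)$ of a random configuration with $\E X=x$. Logarithms are natural.

\head{Free energies.}
Let $\eta(p)=-p\log p$. Put $c_j=-1$ on the blocks $y_{ai}$ and $c_j=1$ elsewhere. The Bethe entropy is
\[
H_B(y)=\sum_jc_j\eta(y_j)=\sum_a\Ent(y_a)-\sum_i(d_i-1)\Ent(y_i).
\]
Note that $|H_B|\le N/e$ and $0\le S\le N\log2$. For log-weights $\theta\in\mathbb R^N$, the true and Bethe partition functions are given by
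\[
\log Z(\theta)=\max_{x\in M}\,[\theta\cdot x+S(x)],\qquad
\log Z_B(\theta)=\max_{y\in L}\,[\theta\cdot y+H_B(y)].
\]
The first is the variational formula for the sum of $e^{\theta\cdot X}$ over configurations \cite{WJ}.

\begin{definition}[Gap]
The gap of the model is
\[
\eps=\frac1N\max_{\|\theta\|_\infty\le1}\Big[\max_{y\in L}\theta\cdot y-\max_{x\in M}\theta\cdot x\Big]
=\frac1N\max_{y\in L}\min_{x\in M}\|x-y\|_1 .
\]
\end{definition}
The two expressions agree by the minimax theorem.

\head{Consistency equations.}
Fix sets $P_a\subseteq\Sigma_a$ and $B_i\subseteq\Sigma_i$. Take as unknowns the vectors $u_a$ that are supported on $P_a$ and sum to zero. For each $i$ and $\zeta\in B_i$, write $d_i-1$ equations saying that the marginals at $i$ of the $u_a$ with $i\in\partial a$ agree on $\zeta$. Let $\red(P,B)\ge0$ be the number of equations minus their rank. The solution space has dimension
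\begin{equation}\label{eq:dim}
\sum_a(|P_a|-1)_+-\sum_i(d_i-1)|B_i|+\red(P,B).
\end{equation}

\begin{definition}[Redundancy]
For $y\in L$, let $P(y)$ be the family of supports of the blocks $y_a$. Call $B$ \emph{$\sigma$-admissible} for $y$ if each $B_i$ is empty or is a proper subset of $\{\zeta:y_i(\zeta)\ge\sigma\}$. The redundancy $\vartheta\in[0,1]$ is the infimum of the $\sigma>0$ such that $\red(P(y),B)\le\sigma N$ for all $y\in L$ and all $\sigma$-admissible $B$.
\end{definition}

\subsection{Problem Description: P1 and P2}

\noindent{\bf P1. Overestimation.} Bound
\[
e^+(R)=\frac1N\max_{\|\theta\|_\infty\le R}\,[\log Z_B(\theta)-\log Z(\theta)].
\]

\noindent{\bf P2. Underestimation.} Bound
\[
e^-=\frac1N\max_{x\in M}\,[S(x)-H_B(x)].
\]

The cap $R$ in {\bf P1} is needed, since $e^+(R)\to\infty$ as $R\to\infty$ whenever $\eps>0$. In {\bf P2} we have $e^-\ge0$, and $\log Z(\theta)-\log Z_B(\theta)\le e^-N$ for every $\theta$.

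\section{Overestimation}

\subsection{The Bound}

Below, $C$ denotes an absolute constant, and $(\log\frac10)^{-c}$ is read as zero for $c>0$.

\begin{theorem}\label{thm:over}
Every model satisfies $e^+(R)\ge R\eps-2$. If $R\ge1$ and $R\eps\le1/2$, then
\[
e^+(R)\le C\Big(\log\frac1{R\eps}\Big)^{-1/128}.
\]
Thus a sequence of models has $\limsup e^+(R)\le0$ for every fixed $R$ if and only if $\eps\to0$.

Moreover, if $0<\eps\le1/4$, then for each $y\in L$ there is a random configuration $X$ with
\[
\|\E X-y\|_1\le2\sqrt\eps\,N,\qquad
\Ent(X)\ge H_B(y)-CN\big(\log\tfrac1\eps\big)^{-1/128}.
\]
\end{theorem}

\subsection{Comparison with Prior Approach}

The argument of \cite{OAI} takes a point at which the entropy deficit is largest and differentiates twice within the face that contains it. It needs a lower bound on the dimension of that face of $M$. A small gap gives no such bound. Nor does it make the vertices of $L$ nearly integral. For independent sets in an odd cycle of length $n$, the gap is $O(1/n)$, yet the point with all rates $1/2$ is a vertex of $L$.

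We therefore use steps of finite size, and we never examine a face of $M$. Our steps freeze the nearly tight constraints, as in discrepancy theory \cite{LM}. We compare entropies through a penalty whose strength varies, a device from the theory of viscosity solutions \cite{CIL}.

Rounding was used to bound partition functions in \cite{Ris}, for dense and low threshold rank models. Guarantees for the tree-reweighted approximation on general graphs are given in \cite{CS}. Both works concern concave upper bounds on the entropy, whereas $H_B$ is in general neither concave nor an upper bound.

\subsection{Preliminaries: Penalized and Smoothed Entropies}

For $y\in L$ define
\begin{equation}\label{eq:SR}
S_R(y)=\max_{x\in M}\,[S(x)-R\|x-y\|_1]=\min_{\|\theta\|_\infty\le R}[\log Z(\theta)-\theta\cdot y],
\end{equation}
where the equality is the minimax theorem. The function $S_R$ is concave, is $R$-Lipschitz in $\ell_1$, and is nonincreasing in $R$. It satisfies
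\begin{equation}\label{eq:SRfacts}
-R\eps N\le S_R\le N\log2,\qquad Ne^+(R)=\max_{y\in L}\,[H_B(y)-S_R(y)].
\end{equation}

For $\tau>0$, let $w(p)$ be the probability that a uniform $\sigma\in[\tau,2\tau]$ is at most $p$. Let $\eta_\tau$ be the $C^2$ function on $[0,\infty)$ that equals $\eta$ on $[2\tau,\infty)$ and satisfies $\eta_\tau''(p)=-w(p)/p$. Integrating twice gives $0\le\eta_\tau-\eta\le2\tau$. If $\tau\le1/2$, then on $[0,1]$ we have $|\eta_\tau'|,|\eta_\tau''|\le1/\tau$, and $\eta_\tau''$ is $\tau^{-2}$-Lipschitz. Put
\[
H_\tau(y)=\sum_jc_j\eta_\tau(y_j),\qquad Q(y)=\sum_jy_j(1-y_j).
\]
The bound $\eta(p)\le\sqrt{p(1-p)}$ and the Cauchy--Schwarz inequality give the second of the estimates
\begin{equation}\label{eq:smooth}
|H_\tau-H_B|\le2\tau N,\qquad \sum_j\eta(y_j)\le\sqrt{NQ(y)}.
\end{equation}

For a separable function $\Phi(y)=\sum_j\varphi_j(y_j)$, write
\[
\tr_\Phi(y)=-\sum_j\varphi_j''(y_j)\,y_j(1-y_j).
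\]
This is the trace in ($\dagger$). Call $\Phi$ \emph{$\delta$-regular} if each $\varphi_j$ is in $C^2[0,1]$, satisfies $|\varphi_j'|,|\varphi_j''|\le1/\delta$, and has a $(1/\delta)$-Lipschitz second derivative.

Finally, let $T_\sigma(y)$ be the space of vectors $u$ that satisfy the homogeneous equations of $L$ and have $u_j=0$ whenever $y_j<\sigma$. This space grows as $\sigma$ decreases. If $u\in T_\sigma(y)$ and $\|u\|_\infty\le\sigma$, then $y+u\in L$.

\subsection{Proof of Theorem~\ref{thm:over}}

\head{Overview of the proof.}
The first lemma makes ($\ddagger$) precise. Given $y$ and $\sigma$, let $P^\sigma_a=\{\zeta:y_a(\zeta)\ge\sigma\}$. Let $B_i^\sigma$ be the set $\{\zeta:y_i(\zeta)\ge\sigma\}$ with any one element removed, if it has one.

\begin{lemma}\label{lem:count}
Let $y\in L$. Suppose that for each $\sigma\in[\tau,2\tau]$, some choice of $B^\sigma$ gives $\red(P^\sigma,B^\sigma)\ge\rho$. (This always holds with $\rho=0$.) Then
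\[
\tr_{H_\tau}(y)\le\dim T_\tau(y)-\rho+2\tau N.
\]
\end{lemma}

The second lemma is the key step. For a suitable penalty, it gives almost the reverse inequality at a point where a test function exceeds the entropy the most.

\begin{lemma}\label{lem:compare}
Let $0<\delta\le10^{-3}$ and $R\ge1$ satisfy $\eps R\exp(\delta^{-16})\le1$, and let $\Phi$ be $\delta$-regular. Then there are $R'\in[R,R\exp(\delta^{-16})]$ and a maximizer $y$ of $\Phi-S_{R'}$ on $L$ such that
\[
\tr_\Phi(y)>\dim T_\delta(y)-\delta N.
\]
\end{lemma}

Both lemmas are proved in the Appendix. For the second, we perturb a maximizer by a truncated Gaussian $D$ and draw a configuration $X$ with mean close to $y+D$. If $X$ reveals much about $D$, then mixing over $D$ creates too much entropy. If it reveals little, then $X-y$, corrected by a multiple of $\E[D\mid X]$, is a feasible direction along which $\Phi$ is convex on average. Either outcome contradicts maximality, unless the maximum increases noticeably with the penalty. The latter can happen only a bounded number of times.

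\head{Completing the proof.}
Take $\theta$ to be $R$ times a cost that attains the gap. The bounds on $H_B$ and $S$ give $e^+(R)\ge R\eps-2$.

Now let $R\eps\le e^{-\ell}$ with $\ell\ge\log2$. By \eqref{eq:SRfacts}, $e^+(R)\le1/e+1/2$, so we may assume that $\ell$ exceeds an absolute constant. Set
\[
\tau=(2/\ell)^{1/32},\qquad\delta=\tau^2,\qquad\Phi=H_\tau-\sqrt\tau\,Q.
\]
Then $\Phi$ is $\delta$-regular and $\eps R\exp(\delta^{-16})\le e^{-\ell/2}\le\tau$. Let $R'$ and $y$ be given by Lemma~\ref{lem:compare}. Together with Lemma~\ref{lem:count}, it yields
\[
\dim T_\tau(y)-\tau N<\tr_\Phi(y)\le\dim T_\tau(y)+2\tau N-2\sqrt\tau\,Q(y).
\]
Hence $Q(y)\le\frac32\sqrt\tau N$, and \eqref{eq:smooth} gives $\Phi(y)\le(2\tau^{1/4}+2\tau)N$. Also $S_{R'}(y)\ge-\tau N$. For every $z\in L$ it follows that
\[
H_B(z)-S_R(z)\le\Phi(z)-S_{R'}(z)+(2\tau+\sqrt\tau)N\le8\tau^{1/4}N.
\]
This is the claimed upper bound.

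For the last statement, take $R=\eps^{-1/2}$ and let $x$ attain $S_R(y)$. Then
\[
S(x)-R\|x-y\|_1\ge H_B(y)-e^+(R)N.
\]
This gives the entropy bound. It also gives $R\|x-y\|_1\le(\log2+2/e+1/2)N\le2N$. \hfill$\blacksquare$

\section{Underestimation}

\subsection{The Bound}

\begin{theorem}\label{thm:under}
Every model satisfies $e^-\le4\vartheta^{1/4}$. If $\eps\le1/2$, then also
\[
e^-\ge\frac{\vartheta^4}{32}-C\Big(\log\frac1\eps\Big)^{-1/128}.
\]
\end{theorem}

Combining the two theorems, whenever $\|\theta\|_\infty\le R$, $R\ge1$ and $R\eps\le1/2$,
\begin{equation}\label{eq:twosided}
-4\vartheta^{1/4}\le\frac{\log Z_B(\theta)-\log Z(\theta)}N\le C\Big(\log\frac1{R\eps}\Big)^{-1/128}.
\end{equation}
The lower bound in Theorem~\ref{thm:under} concerns the entropy. It does not assert that the partition function is underestimated. For permanents, sharp bounds in terms of girth are known \cite{DJ}. Inequality \eqref{eq:twosided} is much weaker there, but it applies to every model.

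\subsection{Proof of Theorem~\ref{thm:under}}

\head{Upper bound.}
This part uses the argument of \cite{OAI} with the inequalities reversed. Assume $\vartheta<1$, since otherwise the claim is trivial. Fix $\sigma\in(\vartheta,1]$ and put
\[
\Psi(x)=\sum_a\Ent(x_a)-\sum_i(d_i-1)\sum_\zeta\eta_\sigma(x_i(\zeta))+\sqrt\sigma\,Q(x).
\]
Let $x$ maximize the upper semicontinuous function $S-\Psi$ on $M$. Let $F$ be the face that contains $x$ in its relative interior.

We use a standard fact about exponential families \cite{WJ}. On the relative interior of $F$, the function $S$ is smooth, and its Hessian is minus the inverse covariance of the maximum entropy law, taken on the direction space of $F$. Coordinates that vanish at $x$ vanish on $F$, so $\Psi$ is $C^2$ near $x$ in $F$. We take the trace of the second-order condition against the covariance. With $P=P(x)$ and $B=B^\sigma$, this gives
\[
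\sum_a(|P_a|-1)-\sum_i(d_i-1)\big(|B_i|+\sigma|\Sigma_i|\big)+2\sqrt\sigma\,Q(x)\le\dim F.
\]
Here we used $\sum_{\zeta:x_i(\zeta)\ge\sigma}(1-x_i(\zeta))\le|B_i|+\sigma|\Sigma_i|$.

A direction of $F$ is determined by its factor blocks, and these solve the consistency equations for $(P,B)$. So $\dim F$ is at most \eqref{eq:dim}. Since $B$ is $\sigma$-admissible, $\red(P,B)\le\sigma N$, and we conclude that $Q(x)\le\sqrt\sigma N$.

Subadditivity gives $S(x)\le\sum_a\Ent(x_a)$. By \eqref{eq:smooth}, the maximum of $S-\Psi$ is therefore at most $(\sigma^{1/4}+2\sigma)N$. Since $\Psi\le H_B+\sqrt\sigma N/4$, we get $e^-\le4\sigma^{1/4}$. Let $\sigma$ decrease to $\vartheta$.

\head{Lower bound.}
For $\tau\le1/2$ the function $H_\tau$ is $(1/\tau)$-Lipschitz in $\ell_1$. So \eqref{eq:SR} and \eqref{eq:smooth} imply
\begin{equation}\label{eq:SRupper}
S_R\le H_\tau+(e^-+2\tau)N\qquad\text{for }R\ge1/\tau.
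\end{equation}

Let $\eps\le e^{-\ell}$ and $0<\sigma<\vartheta$, and set $\tau=(4/\ell)^{1/32}$ and $\delta=\tau^2$. We show that $e^-\ge\sigma^4/32-C\ell^{-1/128}$. As $e^-\ge0$, we may assume that $\ell$ is large and $\tau\le\sigma/12$.

Choose $y^0\in L$ and a $\sigma$-admissible $B$ with $\red(P(y^0),B)>\sigma N$. Let $J$ be the set of factor coordinates that vanish at $y^0$, and define
\[
\Gamma(y)=\frac\sigma2\Big[\frac{\sigma^3N}{16}-\|y-y^0\|_2^2-\frac{\sigma^2}{4\tau}\sum_{j\in J}y_j\Big].
\]

Suppose that $y\in L$ and $\Gamma(y)>0$. Then at most $\sigma N/4$ coordinates differ from those of $y^0$ by $\sigma/2$ or more, and at most $\sigma N/4$ coordinates in $J$ are at least $\tau$. Fix $\sigma'\in[\tau,2\tau]$. Call a state $\zeta$ of $i$ \emph{lost} if $y^0_i(\zeta)\ge\sigma$ and $y_i(\zeta)<\sigma'$. A lost state accounts for $d_i+1$ coordinates that have moved by at least $\sigma/2$.

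We can choose the sets $B^{\sigma'}_i$ for $y$ so that $|B_i\setminus B_i^{\sigma'}|$ is at most the number of lost states of $i$. Indeed, if $B_i\ne\emptyset$, some $\zeta^*\notin B_i$ has $y_i^0(\zeta^*)\ge\sigma$. We remove $\zeta^*$ if it is not lost, and any state otherwise.

Deleting an equation, or adding a state to some $P_a$, lowers $\red$ by at most one. The reverse operations do not lower it. Hence $\red(P^{\sigma'},B^{\sigma'})\ge\sigma N/2$. Since $\tr_\Gamma=\sigma Q\le\sigma N/4$, Lemma~\ref{lem:count} gives
\[
\tr_{H_\tau+\Gamma}(y)\le\dim T_\tau(y)-\sigma N/4+2\tau N\le\dim T_\delta(y)-\delta N.
\]

Now apply Lemma~\ref{lem:compare} to the $\delta$-regular function $H_\tau+\Gamma$, with $R=1/\tau$. It gives $R'\le e^{\ell/2}$ and a maximizer $y$, which must have $\Gamma(y)\le0$ by the last display. Therefore
\[
H_\tau(y^0)+\frac{\sigma^4N}{32}-S_{R'}(y^0)\le H_\tau(y)-S_{R'}(y)\le(e^+(R')+2\tau)N.
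\]
By \eqref{eq:SRupper}, $e^-\ge\sigma^4/32-e^+(R')-4\tau$. Since $R'\eps\le e^{-\ell/2}$, Theorem~\ref{thm:over} finishes the proof. \hfill$\blacksquare$

\section{Stability and Utility Maximization}\label{sec:csma}

\head{Network model.}
Let $G$ be an interference graph on $n$ links, and let $\cK$ be a family of cliques that covers its vertices and edges. Each link is a binary variable, and each $K\in\cK$ is a factor that allows at most one active link. We say that the network has \emph{degree at most $d$} if each clique in $\cK$ has at most $d$ links and each $d_i\le d$. Then $n\le N\le C_dn$, where $C_d$ denotes a constant that depends only on $d$.

A point of $L$ is determined by its service rates, so in this section $y_i$ denotes the rate of link $i$, and $y(K)=\sum_{i\in K}y_i$. The polytope $M$ becomes the capacity region $C(G)$, and $L$ becomes $D_B=\{y\ge0:y(K)\le1\text{ for }K\in\cK\}$. With intensities $r\in\mathbb R^n$, CSMA has stationary law $e^{r\cdot X}/Z(r)$ and service rates $s(r)$. For a target $\lambda$, {\bf BAS} sets $r(\lambda)=-\nabla H_B(\lambda)$, that is,
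\[
r_i(\lambda)=\log\frac{\lambda_i(1-\lambda_i)^{d_i-1}}{\prod_{K\ni i}(1-\lambda(K))}.
\]
When $\cK$ is the edge set, this is the rule of \cite{YSY}.

\head{Examples.}
The imperfection ratio $\operatorname{imp}(G)$ is the least $t$ such that $tC(G)$ contains every nonnegative vector satisfying all clique constraints \cite{GM}. If $\cK$ contains all maximal cliques, then scaling the rates shows that $\eps\le1-1/\operatorname{imp}(G)$. Theorem~\ref{thm:over} thus applies to every graph whose imperfection ratio is close to one, however many short cycles it has.

Under node-exclusive interference, the links are the edges of a graph and $\cK$ consists of its stars. Suppose that this graph has girth at least $g$. Edmonds' description of the matching polytope \cite{Edm} gives $(1-1/g)D_B\subseteq C(G)$, so $\eps\le1/g$. A dependency among the consistency equations has, at each node, equal multipliers on all states of positive mass, and multiplier zero on the idle state. It is therefore determined by one number on each component of the support, and it vanishes on components without a cycle. Hence $\vartheta\le1/g$.

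\subsection{Stability}

Let $D_B(\tau)$ be the set of targets with all $\lambda_i\ge\tau$ and all $\lambda(K)\le1-\tau$. We consider the average Bethe error
\[
\bar e_B(\tau)=\max_{\lambda\in D_B(\tau)}\frac1n\sum_i|s_i(r(\lambda))-\lambda_i|.
\]

\begin{theorem}\label{thm:bas}
Fix $d$ and consider a sequence of networks of degree at most $d$. Then $\bar e_B(\tau)\to0$ for every $\tau\in(0,\frac1{d+1})$ if and only if $\eps\to0$ and $\vartheta\to0$.
\end{theorem}

\begin{IEEEproof}
Suppose that $\eps,\vartheta\to0$. In each network take $\lambda\in D_B(\tau)$, and put $r=r(\lambda)$, $x=s(r)$, $\xi=x-\lambda$ and $f(y)=H_B(y)+r\cdot y$. Intensities and degrees are bounded, so $x\in D_B(\tau')$ for some $\tau'\in(0,\tau]$ that depends only on $d$ and $\tau$.

Let $R\to\infty$ slowly enough that $R\eps\to0$. Theorems~\ref{thm:over} and~\ref{thm:under}, with \eqref{eq:SRupper}, show that $f$ is uniformly within $o(n)$ of the concave function $h(y)=S_R(y)+r\cdot y$. By \eqref{eq:SR}, $h$ is maximized at $x$ once $R\ge\|r\|_\infty$.

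We have $\nabla f(\lambda)=0$, and the Hessian of $f$ has bounded norm on $D_B(\tau'/2)$. For $t\in(0,1)$, concavity gives
\[
t\,(h(x)-h(\lambda))\le h(\lambda+t\xi)-h(\lambda)\le O(t^2n)+o(n).
\]
So $h(x)-h(\lambda)=o(n)$, and every point $\lambda+t\xi$ with $t\in[0,1]$ maximizes $f$ up to $o(n)$. A gradient step with a small constant step size stays in $D_B(\tau'/2)$. It follows that $\|\nabla f(\lambda+t\xi)\|_2^2=o(n)$, uniformly in $t$.

Assume that $\|\xi\|_1\ge cn$ along a subsequence, with $c>0$. As degrees are bounded, we can pick links with $|\xi_i|\ge c/2$ such that $\int_0^1(\partial_jf(\lambda+t\xi))^2dt\to0$ for all links $j$ within any fixed distance of $i$. Take a subsequential limit of their neighborhoods. This is a possibly infinite network with $\lambda\in D_B(\tau)$ and $0<\|\xi\|_\infty\le1$, in which every $r_i(\lambda+t\xi)$ is constant in $t$. Writing $p_K=-\xi(K)/(1-\lambda(K))$, we obtain the polynomial identities
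\[
\prod_{K\ni i}(1+tp_K)=\Big(1+\frac{t\xi_i}{\lambda_i}\Big)\Big(1-\frac{t\xi_i}{1-\lambda_i}\Big)^{d_i-1}.
\]

Take any $i$ with $\xi_i\ne0$. By unique factorization, some $K\ni i$ has $p_K=\xi_i/\lambda_i$. For the same reason, each $j\in K$ has either $\xi_j=p_K\lambda_j$ or $\xi_j=p_K(\lambda_j-1)$. These numbers sum to $p_K(\lambda(K)-1)$, so exactly one link $j$ is of the second kind, and $j\ne i$. It satisfies
\[
|\xi_j|=|\xi_i|\,\frac{1-\lambda_j}{\lambda_i}\ge(1+\tau)|\xi_i|.
\]
Repeating this step contradicts $\|\xi\|_\infty\le1$. Thus $\bar e_B(\tau)\to0$.

Conversely, suppose that $\bar e_B(\tau)\to0$ for all small $\tau$. Every $y\in D_B$ is within $C_d\tau$ in each coordinate of $\lambda_y=(1-(d+1)\tau)y+\tau\mathbf1\in D_B(\tau)$. Since $s(r(\lambda_y))\in C(G)$, we get $\eps\to0$.

Next put $E(\lambda)=\log Z(r(\lambda))-H_B(\lambda)-r(\lambda)\cdot\lambda$. Its differential is $(s(r)-\lambda)\cdot dr$. Integrating along the segment from $\tau\mathbf1$ gives $E(\lambda)=E(\tau\mathbf1)+o(n)$ on $D_B(\tau)$. Each of the three terms of $E(\tau\mathbf1)$ is at most $C_dn\tau\log(1/\tau)$ in absolute value. For $x\in C(G)$, take $\lambda=\lambda_x$ and $r=r(\lambda)$. Since $\|r\|_\infty\le C_d\log(1/\tau)$,
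\[
S(x)\le\log Z(r)-r\cdot x=H_B(\lambda)+E(\lambda)+r\cdot(\lambda-x)\le H_B(x)+C_dn\tau\log\tfrac1\tau+o(n).
\]
Hence $e^-\to0$, and Theorem~\ref{thm:under} gives $\vartheta\to0$.
\end{IEEEproof}

\subsection{Utility Maximization}

Let $U$ be the $\alpha$-fair utility, so that $U'(p)=p^{-\alpha}$. The simulation-based algorithms discussed in \cite{YSY} converge to
\[
\mathrm{OPT}_\beta=\max_{x\in C(G)}\Big[\beta\sum_iU(x_i)+S(x)\Big].
\]
{\bf BUM} instead seeks the maximum of $K_B(y)=\beta\sum_iU(y_i)+H_B(y)$ on $D_B$.

\begin{theorem}\label{thm:bum}
For a network of degree at most $d$ and $\alpha,\beta>0$, put $R=2d^2(1+\beta(2d^2)^\alpha)$. If $R\eps\le1/2$, then $(\max K_B-\mathrm{OPT}_\beta)/N$ lies between the two bounds in \eqref{eq:twosided}.
\end{theorem}

\begin{IEEEproof}
The function $S$ has infinite inward slope at the boundary of $C(G)$. So the optimum $x$ is interior, and $x=s(r)$ with $r_i=\beta x_i^{-\alpha}$. Clearly $K_B(x)\ge\mathrm{OPT}_\beta-e^-N$. Bounding $U$ by its tangents at $x$ gives
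\[
\max K_B\le\mathrm{OPT}_\beta+\log Z_B(r)-\log Z(r).
\]

It remains to show that $\|r\|_\infty\le R$. Let $r_i$ be the largest intensity, and let $A$ consist of $i$ and its neighbors, so that $|A|\le d^2$. Let $Z'$ be the partition function with $A$ deleted. Deleting $A$ from a stationary schedule and using the variational formula gives $\log Z'\ge\log Z-|A|-\sum_{j\in A}r_jx_j$. Since $e^{r_i}Z'/Z=x_i\le1$, we have $r_i\le d^2+\sum_{j\in A}r_jx_j$. Splitting on whether $x_j\le1/(2d^2)$ shows that $r_jx_j\le r_i/(2d^2)+\beta(2d^2)^\alpha$. Thus $r_i\le R$.
\end{IEEEproof}

\subsection{The Clique Approximation}

Let $\cK$ contain all nonempty cliques of $G$. Define counting numbers by requiring $\sum_{K'\supseteq K}c_{K'}=1$ for all $K\in\cK$. The Kikuchi entropy of \cite{VH,SBGJ}, which is exact on chordal graphs, is
\[
H_{\mathrm{Kik}}(y)=\sum_i\eta(y_i)+\sum_Kc_K\,\eta(1-y(K)).
\]

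\begin{theorem}\label{thm:kik}
Let $G$ have maximum degree at most $d$, and let $\eps\le1-1/\operatorname{imp}(G)$ be the gap of this model. If $\|r\|_\infty\le R$, $R\ge1$ and $R\eps\le1/2$, then
\[
\max_{y\in D_B}[r\cdot y+H_{\mathrm{Kik}}(y)]\le\log Z(r)+C_d\,n\Big(\log\frac1{R\eps}\Big)^{-1/320}.
\]
\end{theorem}
The Appendix contains the proof.

\section{Conclusions}

The Bethe approximation is asymptotically a lower bound for all bounded weights exactly when its LP relaxation is asymptotically tight. In that case, its entropy also avoids underestimation, to leading order, exactly when the redundancy vanishes. For CSMA with bounded degree, these two conditions decide whether one round of Bethe computation meets all interior targets on average.

Our estimates are asymptotic in nature and are too weak for numerical use. We do not know whether the logarithmic rate in Theorem~\ref{thm:over} can be replaced by a power of $\eps$. We also do not bound the error of the worst link, which is the quantity defined in \cite{YSY}.

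\appendix

\subsection{Proof of Lemma~\ref{lem:count}}

If $y_i(\zeta)<\sigma$, then every factor state that assigns $\zeta$ to $i$ has mass below $\sigma$. So in a solution of the consistency equations for $(P^\sigma,B^\sigma)$, all marginals vanish at such states $\zeta$. They agree on $B_i^\sigma$ and they sum to zero, so they agree everywhere. These solutions are therefore exactly the factor blocks of the vectors in $T_\sigma(y)$, and $\dim T_\sigma(y)$ is given by \eqref{eq:dim}.

Suppose that a block of $y$ has $k$ entries of size at least $\sigma$. The sum of $1-y_j$ over these entries differs from $(k-1)_+$ by at most $\sigma$ times the size of the block. Adding over the blocks with their signs gives
\[
\sum_{j:y_j\ge\sigma}c_j(1-y_j)\le\dim T_\sigma(y)-\red(P^\sigma,B^\sigma)+\sigma N.
\]
For $\sigma\in[\tau,2\tau]$, the right side is at most $\dim T_\tau(y)-\rho+2\tau N$. The average of the left side over this interval is $\tr_{H_\tau}(y)$. \hfill$\blacksquare$

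\subsection{Proof of Lemma~\ref{lem:compare}}

We use three classical inequalities. Let $g$ be a centered Gaussian vector.
\begin{itemize}
\item Anderson \cite{And}: for a symmetric convex set $\mathcal C$, the probability $\Pr(g+v\in\mathcal C)$ is largest at $v=0$.
\item \v{S}id\'ak \cite{Sid}: $\Pr(\|g\|_\infty\le b)\ge\prod_j\Pr(|g_j|\le b)$.
\item The entropy inequality: $\E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\E_\mu e^f$ for probability measures $\nu$ and $\mu$.
\end{itemize}
Put $V(R)=\max_L(\Phi-S_R)$ and $\Lambda=\delta^{-45}$.

\begin{lemma}\label{lem:growth}
Let $0<\delta\le10^{-3}$ and $R\ge1$, and let $\Phi$ be $\delta$-regular. If some maximizer $y$ of $\Phi-S_R$ has $\tr_\Phi(y)\le\dim T_\delta(y)-\delta N$, then $V(\Lambda R)>V(R)+\delta^{15}N$.
\end{lemma}

\begin{IEEEproof}
Suppose instead that $V(\Lambda R)-V(R)\le\delta^{15}N$. Set
\[
b=\delta^4,\qquad t=\delta^{13},\qquad\gamma=\delta^{42},\qquad T=T_\delta(y),\qquad k=\dim T.
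\]
Let $A$ be the diagonal matrix with entries $-\varphi_j''(y_j)$, and let $\tilde A=A+\delta\,\mathrm{Id}$. The entries of $\tilde A$ are at most $2/\delta$ in absolute value. Whenever $y+u\in L$,
\begin{equation}\label{eq:taylor}
\Big|\Phi(y+u)-\Phi(y)-\nabla\Phi(y)\cdot u+\tfrac12\ip u{Au}\Big|\le\frac1{6\delta}\sum_j|u_j|^3.
\end{equation}
For small $u\in T$, the maximality of $y$ and the concavity of $S_R$ give $\Phi(y+u)+\Phi(y-u)\le2\Phi(y)$. Hence $\ip u{\tilde Au}\ge\delta\|u\|_2^2$ on $T$.

\head{Step 1: A feasible Gaussian perturbation.}
Let $g$ be the Gaussian vector on $T$ with density proportional to $\exp(-\ip u{\tilde Au}/2t)$. Let $D$ be $g$ conditioned on $\|g\|_\infty\le b$. Then $\E D=0$ and $y+D\in L$. Completing the square and applying Anderson's inequality gives
\begin{equation}\label{eq:mgf}
\E e^{\ip v{\tilde AD}}\le e^{t\ip v{\tilde Av}/2}\qquad(v\in T).
\end{equation}
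Define $k'$ by $\E\ip D{\tilde AD}=tk'$. Expanding \eqref{eq:mgf} at $v=0$ shows that $k'\le k$. In particular, $\E\|D\|_2^2\le tN/\delta$.

Each $g_j$ has variance at most $t/\delta$, so $\Pr(|g_j|>b)\le\delta^4$ by Chebyshev's inequality. By \v{S}id\'ak's inequality, the relative entropy of $D$ with respect to $g$ is at most $2\delta^4N$. The entropy inequality with $f(u)=-\delta^2\ip u{\tilde Au}/2t$ then gives $\delta^2k'\ge k\log(1+\delta^2)-4\delta^4N$. Thus
\begin{equation}\label{eq:kprime}
k'\ge k-5\delta^2N.
\end{equation}

\head{Step 2: The configuration carries little information about $D$.}
Given $D$, draw a configuration $X$ from the law that maximizes its entropy minus $\Lambda R$ times the $\ell_1$ distance from its mean to $y+D$. This law is unique by strict concavity, and so it depends continuously on $D$. Put
\[
x(D)=\E[X\mid D],\qquad m=\E\|x(D)-y-D\|_1,\qquad I=\Ent(X)-\Ent(X\mid D).
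\]
Then $\|\E X-y\|_1\le m$ and $\Ent(X\mid D)=\E S_{\Lambda R}(y+D)+\Lambda Rm$. Consequently
\[
\Phi(y)-V(R)=S_R(y)\ge\Ent(X)-Rm\ge I+(\Lambda-1)Rm+\E\Phi(y+D)-V(\Lambda R).
\]
By \eqref{eq:taylor}, $\Phi(y)-\E\Phi(y+D)\le tk'/2+t\delta^2N/6$. Since $\delta^{15}=t\delta^2$, we obtain $I+(\Lambda-1)Rm\le\frac t2(k'+3\delta^2N)$. In particular,
\begin{equation}\label{eq:info}
\frac{2I}t\le k'+3\delta^2N,\qquad m\le Rm\le\delta^{45}N.
\end{equation}

Let $\hat D=\E[D\mid X]$. It lies in $T$, has mean zero, and satisfies $\|\hat D\|_\infty\le b$. Apply the entropy inequality to the law of $D$ given $X$, using \eqref{eq:mgf} with $v=\hat D/t$. Averaging over $X$ gives
\begin{equation}\label{eq:transport}
\E\ip{\hat D}{\tilde A\hat D}\le2tI.
\end{equation}

\head{Step 3: A second feasible perturbation.}
Define
\[
W=X-y-\hat D/t.
\]
Then $\|W\|_\infty\le1/t$ and $\|\E W\|_1\le m$. The point
\[
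y+\gamma W=(1-\gamma)y+\gamma X-(\gamma/t)\hat D
\]
satisfies the equations of $L$. If $y_j<\delta$, then $\hat D_j=0$ and its $j$th coordinate is nonnegative. Otherwise that coordinate is at least $(1-\gamma)\delta-\gamma b/t>0$. So $y+\gamma W\in L$, although $W$ need not lie in $T$.

By the maximality of $y$, and since $S_R$ is concave and $R$-Lipschitz,
\[
\E\Phi(y+\gamma W)-\Phi(y)\le\E S_R(y+\gamma W)-S_R(y)\le\gamma Rm.
\]
Combining this with \eqref{eq:taylor} and \eqref{eq:info} yields
\begin{equation}\label{eq:lower}
\E\ip W{\tilde AW}\ge\E\ip W{AW}\ge-\frac{2(R+1/\delta)m}\gamma-\frac{\gamma N}{3\delta t^3}\ge-5\delta^2N.
\end{equation}

\head{Step 4: The contradiction.}
We estimate the three terms in the expansion of $\E\ip W{\tilde AW}$. Since $X_j\in\{0,1\}$,
\[
\E(X_j-y_j)^2=y_j(1-y_j)+(\E X_j-y_j)(1-2y_j).
\]
As $\tilde A$ is diagonal, it follows that
\[
\E\ip{X-y}{\tilde A(X-y)}\le\tr_\Phi(y)+\delta N/4+2m/\delta.
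\]
Conditioning first on $X$ and then on $D$ gives
\[
\E\ip{X-y}{\tilde A\hat D}=\E\ip{X-y}{\tilde AD}=\E\ip{x(D)-y}{\tilde AD}\ge tk'-2bm/\delta.
\]
By \eqref{eq:info} and \eqref{eq:transport}, $t^{-2}\E\ip{\hat D}{\tilde A\hat D}\le k'+3\delta^2N$. The terms that involve $m$ contribute at most $\delta^2N$ in total. Using \eqref{eq:kprime} and the hypothesis on the trace,
\[
\E\ip W{\tilde AW}\le\tr_\Phi(y)-k'+\delta N/4+4\delta^2N\le-\tfrac34\delta N+9\delta^2N.
\]
For $\delta\le10^{-3}$, this contradicts \eqref{eq:lower}.
\end{IEEEproof}

\head{Completing the proof of Lemma~\ref{lem:compare}.}
Let $q=\lceil2\delta^{-15}\rceil$ and $R_p=\Lambda^pR$ for $0\le p\le q$. Since $135\,\delta\log(1/\delta)\le1$, we have $R_q\le R\exp(\delta^{-16})$. If the conclusion failed at each of $R_0,\dots,R_{q-1}$, then Lemma~\ref{lem:growth} would give $V(R_q)-V(R_0)>2N$. But \eqref{eq:SRfacts} shows that
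\[
V(R_q)-V(R_0)\le\max_L\,(S_{R_0}-S_{R_q})\le N\log2+R_q\eps N<2N.
\]
This proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:kik}}

Let $R\eps\le e^{-\ell}$. As before, we may assume that $\ell$ is large in terms of $d$. Put $\tau=(2/\ell)^{1/80}$, $\delta=\tau^5$ and
\[
\Psi(y)=\sum_i\eta_\tau(y_i)+\sum_Kc_K\,\eta(1-y(K)+\tau^2).
\]
The numbers $y_i$ and $1-y(K)$ are coordinates of $L$, and $|c_K|\le C_d$. So $\Phi=\Psi-\sqrt\tau\,Q$ is $\delta$-regular, and $|\Psi-H_{\mathrm{Kik}}|\le C_d\tau n$.

Fix $y$. Call a link \emph{heavy} if $y_i\ge\tau$, and let $h$ be the number of heavy links. Let $\psi(z)=\tau^2z/(1+\tau^2-z)$. Since $\sum_Kc_Ky(K)=\sum_iy_i$,
\[
\tr_\Psi(y)\le h+\tau n-\sum_Kc_K\,\psi(y(K)).
\]
The power series of $\psi$ has nonnegative coefficients and no constant term. Grouping monomials by their support gives $\psi(y(K))=\sum_{\emptyset\ne J\subseteq K}\Delta_J$, where $\Delta_J\ge0$ does not depend on $K$. By the definition of the counting numbers, $\sum_Kc_K\psi(y(K))=\sum_{J\in\cK}\Delta_J$.

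Consider the cliques with $y(K)>1-\delta$, and let $p\le C_dn$ be the number of distinct heavy parts $K_0$ among them. For each such part, choose one clique $K$ that has it. Then
\[
\sum_{K_0\subseteq J\subseteq K}\Delta_J\ge\psi(y(K))-\sum_{i\in K_0}\psi(y(K)-y_i)\ge1-(d+2)\tau.
\]
Different parts give disjoint families of sets $J$. Hence $\tr_\Psi(y)\le h-p+C_d\tau n$.

A change of rates that is supported on heavy links and preserves the $p$ sums $y(K_0)$ lies in $T_\delta(y)$. So $h-p\le\dim T_\delta(y)$. The maximizer supplied by Lemma~\ref{lem:compare} therefore has $Q(y)\le C_d\sqrt\tau\,n$. As in the proof of Theorem~\ref{thm:over}, \eqref{eq:smooth} and $R'\eps\le\tau$ now give $H_{\mathrm{Kik}}-S_R\le C_d\tau^{1/4}n$ on all of $L$. The theorem follows from \eqref{eq:SR}. \hfill$\blacksquare$

\end{document}
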